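# The Radius of Global Convergence of the Tensor Power Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an orthogonally decomposable symmetric third-order tensor, the power method has one robust eigenvector per component, and almost every starting point converges to one of them. We ask how large a perturbation each of these two facts survives, and we determine both radii, including their leading constants. For $k$ components of unit weight and arbitrary symmetric perturbations measured in operator norm, the robust eigenvectors remain correct up to $(1/3+o(1))/\sqrt k$. Almost-everywhere convergence holds only up to $(2+o(1))/k$. Just beyond this smaller radius, the iteration can have attracting cycles that are nearly orthogonal to every component. The constant $2$ comes from the endpoint $c=-2$ of the real quadratic family $y\mapsto y^2+c$. We also show that such cycles are rarely reached: one uniformly random start finds a component in $O(\log^2k)$ iterations under any perturbation of norm $k^{-2/3-\delta}$. Earlier guarantees for the unmodified iteration under arbitrary perturbations required norm $O(1/k)$ and many restarts.

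## 1. Introduction

The tensor power method (De Lathauwer et al., 2000) is a basic tool of moment-based estimation. Anandkumar, Ge, Hsu, Kakade, and Telgarsky (2014) reduced the estimation of many latent variable models to the decomposition of a tensor $T=\sum_i\lambda_iv_i^{\otimes3}$ with orthonormal $v_i$. They justified the power method by a two-part statement, their Theorem 4.1:

1. Almost every starting point converges to some $v_i$.
2. The robust eigenvectors, that is, the attracting fixed points, are exactly the $v_i$.

In applications one has only $\hat T=T+E$. For this case they prove a different kind of statement, their Theorem 5.1. If $\|E\|\le C_1\lambda_{\min}/k$, then the best of polynomially many random starts is accurate. That theorem is silent about the remaining starts, and its authors point out that the iteration may oscillate on general tensors.

This leaves a natural question. *How large can $E$ be before each part of the two-part statement fails?* In particular, does the method converge almost everywhere for as long as it has no spurious robust eigenvectors?

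### 1.1 Contributions

The two radii differ by a factor of order $\sqrt k$. We describe the results for $\lambda_1=\dots=\lambda_k=1$. The theorems allow any weights of bounded ratio.

First, spurious robust eigenvectors appear at $\|E\|=(1/3+o(1))/\sqrt k$, and no earlier (Theorem 3.1).

Second, and this is the main result, almost-everywhere convergence fails at $\|E\|=(2+o(1))/k$, and no earlier (Theorem 4.1). Beyond this radius there are attracting periodic orbits far from all components. They lie close to a fixed point of the unperturbed iteration that is repelling in every direction. A single oscillating coordinate stabilizes all the others. So the scale $1/k$ is intrinsic to the dynamics, although the robust eigenvectors show no sign of it.

Third, a typical start tolerates polynomially more noise than this. For $\|E\|\le k^{-2/3-\delta}$, one uniformly random start finds a component in $O(\log^2k)$ iterations with high probability (Theorem 5.1). The iteration uses no shift, restart, or added noise.

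### 1.2 Related Work

#### 1.2.1 The Power Method under Perturbation

The closest work is Anandkumar et al. (2014). Wang and Anandkumar (2016) reach noise of order $k^{-1/2}$ under additional coordinatewise conditions. For arbitrary $E$, their condition reduces to $O(1/k)$. Belkin et al. (2018) prove almost-everywhere convergence for exact orthogonally decomposable functions, and they add random jumps in the perturbed case. Random components are treated by Sharan and Valiant (2017) and Wu and Zhou (2023).

Other algorithms are known to tolerate noise of order $k^{-1/2}$, up to logarithms. They use spectral initialization (Anandkumar, Ge, and Janzamin, 2014), exact rank-one approximation (Mu et al., 2015), or random contractions (Ma et al., 2016). Auddy and Yuan (2020, 2025) give dimension-free perturbation bounds and local convergence results. Our subject is the global behavior of the power iteration itself.

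Kofidis and Regalia (2002) gave an example of non-convergence. Kolda and Mayo (2011) restored convergence with a shift. The Jacobian test for robustness used below appears in their work and in Muller et al. (2022). We know of no earlier attracting cycle near an orthogonally decomposable tensor, and no earlier determination of either radius.

#### 1.2.2 Dynamical Systems

It is classical that sinks arise near homoclinic tangencies and where dominated splittings fail (Newhouse, 1974; Palis and Viana, 1994; Bonatti et al., 2003). Artigue (2013) studies critical homoclinic orbits of repelling fixed points. These ideas guide our construction. The theorems do not apply directly, because we may perturb only within symmetric tensors.

Our last step is a form of pole placement (Wonham, 1967). We also use the escape-rate normalization of complex dynamics (Hubbard and Papadopol, 1994), the arcsine coordinate for quadratic maps, and the eigenvalue-shifting argument of Wegner (1981).

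### 1.3 Organization

Section 2 fixes notation. Sections 3, 4, and 5 state the three theorems and explain them. Section 6 discusses their scope. The proofs are in Appendices A–D.

## 2. Preliminaries

Throughout, $T=\sum_{i=1}^k\lambda_iv_i^{\otimes3}$, where $v_1,\dots,v_k$ is an orthonormal basis of $\mathbb R^k$. The weights are positive and satisfy $\lambda_{\max}/\lambda_{\min}\le\kappa$ for a fixed $\kappa$. The tensor $E$ is symmetric, and
$$\epsilon:=\|E\|=\sup_{\|\theta\|=1}|E(\theta,\theta,\theta)|.$$
The power map of $\hat T=T+E$ is
$$\Phi(\theta):=\hat T(I,\theta,\theta)/\|\hat T(I,\theta,\theta)\|.$$
A unit vector is a *robust eigenvector* if all sufficiently close points converge to it under $\Phi$. Define
$$W:=\sum_{i=1}^k(\lambda_{\max}/\lambda_i)^2\in[k,\kappa^2k].$$
Unless stated otherwise, implied constants and the meaning of "large $k$" depend only on $\kappa$ and on a parameter $\delta\in(0,1)$.

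**Coordinates.** In all proofs we scale so that $\lambda_{\max}=1$. Put $x_i:=\lambda_iv_i^\top\theta$ and $w_i:=\lambda_i^{-2}\in[1,\kappa^2]$. The Euclidean inner product becomes $\langle x,x'\rangle=\sum_iw_ix_ix_i'$, and $\|\cdot\|$ always denotes its norm. Thus $\|\mathbf 1\|^2=W$ and $\|x\|_\infty\le\|x\|$. We write $w(S):=\sum_{i\in S}w_i$.

The unnormalized update is
$$F(x)=x^2+B(x,x),$$
where the square is taken coordinatewise and $B$ represents $E(I,\cdot,\cdot)$. The operator $B(x,\cdot)$ is self-adjoint. The operator norm of a symmetric tensor equals its multilinear norm (Banach, 1938), so $\|B(x,x')\|\le\epsilon\|x\|\|x'\|$.

Assume $\epsilon<W^{-1/2}$. Since $\|x\|^2=\langle x^2,\mathbf 1\rangle$,
$$(W^{-1/2}-\epsilon)\|x\|^2\le\|F(x)\|\le(1+\epsilon)\|x\|^2.$$
Hence for $x_t:=F^t(x_0)$ with $x_0\neq 0$, the limit of $2^{-t}\log\|x_t\|$ exists. Exactly one positive rescaling of $x_0$ makes this limit zero, and we call the resulting orbit *balanced*. Summing a geometric series shows that a balanced orbit satisfies
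$$(1+\epsilon)^{-1}\le\|x_t\|\le(W^{-1/2}-\epsilon)^{-1}\qquad\text{for all }t.\tag{1}$$

The derivative $DF(x)=2(\operatorname{diag}x+B(x,\cdot))$ is positive definite at $x=\mathbf 1$. So the polynomial $\det DF$ is nonzero, and **preimages of null sets under $F$ and $\Phi$ are null**.

**Lemma 2.1.** *There is $r_0=r_0(\kappa)>0$ such that the following holds when $\epsilon/\lambda_{\max}$ is small enough in terms of $\kappa$. For each $i$, the map $\Phi$ is a $\frac12$-contraction of the ball of radius $r_0$ about $v_i$ into itself. Its fixed point $\hat v_i$ satisfies $\|\hat v_i-v_i\|\le4\epsilon/\lambda_i$.*

*Proof.* We have $D\Phi=2(I-\Phi\Phi^\top)\hat T(I,I,\theta)/\|\hat T(I,\theta,\theta)\|$. On the ball, $\hat T(I,I,\theta)=\lambda_iv_iv_i^\top+O(r_0+\epsilon)$ and $\Phi=v_i+O(r_0+\epsilon)$. So $\|D\Phi\|=O(r_0+\epsilon)$. Finally, $\|\Phi(v_i)-v_i\|\le2\epsilon/\lambda_i$. ∎

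We also use the standard cone argument, in the following form.

**Lemma 2.2.** *Let $K$ be a bounded subset of a product $X\times Y$ of Euclidean spaces, and let $g:K\to K$. Suppose that the difference $\Delta$ of any two points of $K$, and the difference $\Delta'$ of their images, satisfy*
$$\|\Delta_X'\|\ge\mu_+\|\Delta_X\|-\eta\|\Delta\|,\qquad\|\Delta_Y'\|\le\mu_-\|\Delta_Y\|+\eta\|\Delta\|,$$
*where $\mu_+-2\eta>\max\{1,\mu_-+2\eta\}$. Then $K$ has Hausdorff dimension at most $\dim Y$.*

*Proof.* If $\|\Delta_X\|>\|\Delta_Y\|$, then this inequality persists under $g$ and $\|\Delta_X\|$ grows geometrically. That is impossible in a bounded set. So $K$ is a Lipschitz graph over a subset of $Y$. ∎

## 3. Stability of the Robust Eigenvectors

When $E=0$, the vector $\bar\theta\propto\sum_iv_i/\lambda_i$ is a fixed point of $\Phi$, and the derivative there is $2I$. In our coordinates, $\bar\theta=\mathbf 1/\sqrt W$. Asymptotically, the cheapest way to create a spurious robust eigenvector is to make this point attracting.

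**Theorem 3.1.** *Fix $\kappa$ and $\delta$.*

1. *If $k$ is large and $\|E\|\le(\frac13-\delta)\lambda_{\max}/\sqrt W$, then the robust eigenvectors of $\hat T$ are exactly $\hat v_1,\dots,\hat v_k$.*
2. *There is $E$ with $\|E\|=(\frac13+\delta)\lambda_{\max}/\sqrt W$ for which $\bar\theta$ is a robust eigenvector of $\hat T$.*

The proof is in Appendix A.

## 4. Stability of Global Convergence

Theorem 3.1 concerns only fixed points. Other attractors appear much sooner.

**Theorem 4.1.** *Fix $\kappa$ and $\delta$, and let $k$ be large.*

1. *If $\|E\|\le(2-\delta)\lambda_{\max}/W$, then almost every starting point converges under $\Phi$ to one of $\hat v_1,\dots,\hat v_k$.*
2. *For every $T$ and every sufficiently large $n$ (depending on $T$), there is a symmetric $E$ with*
$$\|E\|\le\bigl(2+O(k^{-1/2})\bigr)\lambda_{\max}/W$$
*such that $\Phi$ has an attracting orbit of period $n$. Every point $\theta$ of this orbit satisfies $\|\theta-\bar\theta\|=O(k^{-1/2})$, and hence $\max_i|v_i^\top\theta|=O(k^{-1/2})$.*

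The two parts are proved in Appendices B and C. In part 2, the derivative of $\Phi^n$ along the orbit is nilpotent. The attracting cycle therefore persists for an open set of symmetric tensors. By Theorem 3.1, these tensors have no spurious robust eigenvectors.

### 4.1 Where the Constant 2 Comes From

Here is an informal account. An orbit that does not converge eventually stays close to the indicator vector of a large set $S$. Each coordinate then nearly follows a map $y\mapsto y^2+c_i$, where $|c_i|\le\epsilon W$. Most coordinates in $S$ sit at a repelling fixed point near $1$, with multiplier about $2$. A few others may oscillate.

If $c_i>-2$, an oscillating coordinate expands at a rate strictly below $2$ in a suitable metric. It cannot keep up with the instability on $S$, and the non-convergent orbits form a null set.

### 4.2 How One Coordinate Stabilizes the Others

At $c=-2$ the critical orbit is $0\mapsto-2\mapsto2$, and the fixed point $2$ has multiplier $4$. A coordinate can stay near $2$ for about $n$ steps and then return to $0$. Over such a period it amplifies by about $4^n$, while the other coordinates amplify by about $2^n$.

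A coupling of size about $2^{-n/2}$ in each direction therefore acts on the return map as feedback of order one. We tune this feedback so that all eigenvalues vanish. The main obstacle is the symmetry of $E$, which ties the two directions of the coupling together. We overcome it by perturbing the multipliers of the other coordinates with alternating signs.

## 5. Convergence from a Random Start

The cycles of Theorem 4.1 have small basins. In fact, a random start succeeds far beyond the radius of global convergence.

**Theorem 5.1.** *Fix $\kappa$ and $\delta$. There is $C$ such that the following holds for large $k$. Suppose $\|E\|\le\lambda_{\max}k^{-2/3-\delta}$, and draw $\theta_0$ uniformly from the unit sphere. With probability at least $1-1/k$, there is an index $i$ such that*
$$\|\Phi^{N+t}(\theta_0)-v_i\|\le4\|E\|/\lambda_i+2^{-t}\qquad\text{for all }t\ge0,$$
*where $N=\lceil C\log^2k\rceil$.*

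The proof is in Appendix D. The analysis of Anandkumar et al. (2014) follows a coordinate that leads from the start. That is not possible here, since the first update can give a large lead to a coordinate chosen by $E$.

We instead show that after about $\log_2\log k$ steps the iterate is concentrated on roughly $k^{2/3}$ or fewer coordinates. From then on, only a near-exact tie can delay convergence. The law of the iterate is still smooth enough to make such a tie unlikely.

## 6. Discussion

### 6.1 Latent Variable Models

In the whitening reduction of Anandkumar et al. (2014, Section 4.3), $\lambda_i=\pi_i^{-1/2}$ for mixing weights $\pi_i$ that sum to one. For weights of bounded ratio, the two radii become
$$\tfrac13+o(1)\qquad\text{and}\qquad(2+o(1))\sqrt{\pi_{\min}}.$$
The error that the robust eigenvectors tolerate is an absolute constant. The error that global convergence tolerates is governed by the rarest class.

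### 6.2 Limitations

Our results concern third-order tensors with weights of bounded ratio. Theorem 5.1 finds one component, and we do not analyze deflation at that noise level. We also do not claim that its exponent $2/3$ is optimal. Whether a random start succeeds for all perturbations of norm $k^{-1/2-\delta}$ remains open.

## Appendix A. Proof of Theorem 3.1

**Part 1.** Each $\hat v_i$ is robust by Lemma 2.1. Conversely, let $x$ be a robust eigenvector, so $\|x\|=1$ and $F(x)=\lambda x$ with $\lambda>0$. Put $H:=\operatorname{diag}x+B(x,\cdot)$. This operator is self-adjoint, $Hx=\lambda x$, and $D\Phi(x)=2H/\lambda$ on $x^\perp$.

Suppose $D\Phi(x)$ had an eigenvalue of modulus greater than $1$. Apply Lemma 2.2 in a chart at $x$, with $X$ the expanding subspace. The points whose orbits stay near $x$ form a null set, and so do their preimages. This contradicts robustness. Hence the second singular value of $H$ is at most $\lambda/2$.

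Choose $i$ with $|x_i|=\|x\|_\infty$. Let $b:=\max_{j\ne i}|x_j|$, and let $s$ be the norm of $x$ with coordinate $i$ removed. Weyl's inequality for singular values and the bound $\|x^2-\lambda x\|\le\epsilon$ give
$$\bigl||x_i|-\lambda\bigr|\le\epsilon,\qquad b\le\lambda/2+\epsilon,\qquad(\lambda-b)s\le\epsilon,\qquad s\le b\sqrt W.$$

- *Case 1: $\lambda<4/\sqrt W$.* Then $1-s^2=w_ix_i^2=O(1/W)$. From $2b-2\epsilon\le\lambda\le b+\epsilon/s$ we get $s/\sqrt W\le b\le(2+1/s)\epsilon$. So $\epsilon\ge(\frac13-o(1))/\sqrt W$, a contradiction.

- *Case 2: $\lambda\ge4/\sqrt W$.* Then $\lambda\ge12\epsilon$, so $s\le\epsilon/(\lambda/2-\epsilon)\le1/5$. Hence $|x_i|\ge0.9/\kappa$, so $\lambda=\Omega(1)$ and $s=O(\epsilon)$. The bound $|x_i(x_i-\lambda)|\le\epsilon$ forces $x_i>0$. Thus $x$ lies in the ball of Lemma 2.1 and equals $\hat v_i$.

**Part 2.** Let $E(\theta,\theta,\theta):=\epsilon(4a^3-3a\|\theta\|^2)$, where $a=\bar\theta^\top\theta$. The triple-angle formula gives $\|E\|=\epsilon$. The matrix $E(I,I,\bar\theta)$ acts as $\epsilon$ on $\bar\theta$ and as $-\epsilon$ on $\bar\theta^\perp$, while $T(I,I,\bar\theta)=W^{-1/2}I$. So $\bar\theta$ is fixed, with derivative
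$$2\,\frac{1-\epsilon\sqrt W}{1+\epsilon\sqrt W}\,I.$$
This is a contraction when $\epsilon\sqrt W=\frac13+\delta$. ∎

## Appendix B. Almost-Everywhere Convergence

In this section we prove part 1 of Theorem 4.1. We first show that every orbit settles near an indicator vector. We then classify its coordinates and apply Lemma 2.2.

Assume $\epsilon\le(2-\delta)/W$. Let $(x_t)$ be a balanced orbit, and put $c_t:=B(x_t,x_t)$. By (1), $\|c_t\|\le2$ for large $k$. It follows that $\|x_t\|_\infty\le2$, since otherwise some coordinate would diverge.

### B.1 Orbits Settle

**Lemma B.1.** *There is an absolute constant $C$ such that every balanced orbit satisfies $\|x_t-\mathbf 1_S\|\le C$ for some set $S\subseteq[k]$ and all large $t$.*

*Proof.* Let $d(u)$ be the distance from $u$ to $\{0,1\}$, and define
$$\psi(u):=\begin{cases}u^2,&u\le\frac12,\\ \frac12-(1-u)^2,&u\ge\frac12.\end{cases}$$
The difference $\psi(u)-\psi(u^2)$ is positive off $\{0,1\}$. Its ratio to $d(u)^2$ tends to $1$ at $0$ and to $3$ at $1$. So it is at least $2\gamma d(u)^2$ on $[-2,2]$, for an absolute $\gamma>0$. Also, $\psi'$ is $2$-Lipschitz and $|\psi'(u^2)|\le6d(u)$ on $[-2,2]$. Therefore
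$$\psi(u^2+c)\le\psi(u)-\gamma d(u)^2+(1+9/\gamma)c^2.$$
The bounded sequence $\Psi_t:=\sum_iw_i\psi(x_{t,i})$ thus satisfies
$$\Psi_{t+1}\le\Psi_t-\gamma\sum_iw_id(x_{t,i})^2+O(1).$$

Choose a late time $t_0$ at which $\Psi$ is within $1$ of its limit inferior, so that $\Psi_t\ge\Psi_{t_0}-2$ for all $t\ge t_0$. Put $S:=\{i:x_{t_0,i}>\frac12\}$. The last display gives $\|x_{t_0}-\mathbf 1_S\|\le C_1$ for an absolute $C_1\ge3$. Hence
$$\Psi_t\ge w(S)/2-O(1)\qquad\text{for all }t\ge t_0.\tag{2}$$

Let $X$ be the set of $i$ with $|c_{t_0,i}|>1/20$ or $d(x_{t_0,i})>1/4$. Then $w(X)=O(1)$. We prove the following for all $t\ge t_0$ by induction.

- (a) The restriction of $x_t$ to the complement of $S\cup X$ has norm at most $C_1$, and its entries have modulus at most $1/4$.
- (b) $x_{t,i}\ge-1/10$ for $i\in S\setminus X$.
- (c) $\|x_t-\mathbf 1_S\|\le C$.

Statements (a) and (b) hold at $t_0$. At any time they imply (c). Indeed, $\psi(u)\le\frac12-\frac14(1-u)^2$ for $u\ge-1/10$, so
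$$\Psi_t\le w(S)/2-\tfrac14\sum_{i\in S\setminus X}w_i(1-x_{t,i})^2+O(1),$$
and we compare this with (2).

In turn, (c) gives
$$\|c_t-c_{t_0}\|\le\epsilon\|x_t+x_{t_0}\|\,\|x_t-x_{t_0}\|=O(W^{-1/2}).$$
So $|c_{t,i}|\le1/10$ off $X$. This yields (a) and (b) at time $t+1$, because $1/16+1/10\le1/4$ and $C_1/4+2\le C_1$. ∎

Put $\bar c:=B(\mathbf 1_S,\mathbf 1_S)$, so $\|\bar c\|\le2-\delta$. After discarding an initial segment of the orbit, we have
$$x_{t+1}=x_t^2+\bar c+e_t,\qquad\|e_t\|\le\eta=O(W^{-1/2}).$$

### B.2 Three Types of Coordinates

Let $\beta(c):=(1+\sqrt{1-4c})/2$ be the larger fixed point of $u\mapsto u^2+c$, and let $\xi:=\delta/100$. At most $4/\xi^2$ entries of $\bar c$ have modulus at least $\xi$. So some interval $[b,b+\omega)\subseteq[\xi,2\xi]$ contains no entry, where $\omega>0$ depends only on $\delta$. Put
$$\mu_+:=2\beta(b),\qquad\mu_-:=2\beta(b+\omega/2).$$
Then $\mu_+-\mu_-\ge\omega$ and $\mu_-\ge2-8\xi$.

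Call $i$ a *drift* coordinate if $\bar c_i\ge b+\omega$. It satisfies $x_{t+1,i}\ge x_{t,i}^2+b+\omega/2$. Boundedness then forces $|x_{t,i}|\le\mu_-/2$.

For every other $i$, the number $\beta_i:=\beta(\bar c_i)$ lies in $[0.96,\,2-\delta/3]$. Moreover,
$$\beta_i+\bar c_i=\beta_i(2-\beta_i)\ge0.32\,\delta.$$
Let $u,u'$ be consecutive values of this coordinate, and put $\varrho:=\beta_i-|u|$. Then
$$\beta_i+u'\ge\delta/5,\qquad\bigl|(\beta_i-u')-\varrho(\beta_i+|u|)\bigr|\le\eta.$$
For the next value $\varrho'=\beta_i-|u'|$, this has three consequences.

- If $\varrho<-2\eta$, then $\varrho'\le1.4\varrho$. The orbit would be unbounded, so this never occurs.
- If $2\eta<\varrho\le\delta/5$, then $\varrho'\ge\min\{1.2\varrho,\delta/5\}$.
- If $\varrho\ge\delta/5$, then $\varrho'\ge\delta/5$.

So from some time on, either $|x_{t,i}-\beta_i|\le2\eta$ always, or $|x_{t,i}|\le\beta_i-\delta/5$ always. We call $i$ *fast* in the first case and *trapped* in the second. Let $U$ be the set of fast coordinates.

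### B.3 Proof of Theorem 4.1, Part 1

Fix $S$ and an assignment of types. Let $K$ be the set of points whose orbit is balanced and satisfies Lemma B.1 and the type inequalities from time $0$ on. There are finitely many such sets, each is forward invariant, and every balanced orbit enters one.

**Case 1: $|U|\ge2$.** On trapped coordinates, use the variable $\arcsin(u/\beta_i)$ in place of $u$. This change is bi-Lipschitz, with constants depending only on $\delta$. For $f(u)=u^2+\bar c_i$ we have
$$\beta_i^2-f(u)^2=(\beta_i^2-u^2)(u^2+\bar c_i+\beta_i).$$
So in the new variable, the derivative of $f$ has modulus
$$\frac{2|u|}{\sqrt{u^2+\bar c_i+\beta_i}}\le\sqrt{2\beta_i}\le2-\delta/6\le\mu_-.\tag{3}$$
An additive term of size at most $\eta$ changes this derivative by $O(\eta)$.

Drift coordinates have multiplier at most $\mu_-$. Fast coordinates have multiplier at least $\mu_+-4\eta$. For two points $x,x'\in K$, the additive terms differ by
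$$\|B(x,x)-B(x',x')\|=O(W^{-1/2})\|x-x'\|.$$
Lemma 2.2 therefore applies for large $k$, with $X$ the fast coordinates. So $K$ has dimension at most $k-2$. Its radial projection is null in the sphere, and so are all preimages of that projection.

**Case 2: $|U|\le1$.** Any $i\notin U$ with $|\bar c_i|<\xi$ is trapped, so
$$|x_{t,i}|\le1+\xi-\delta/5\le1-\delta/6.$$
By Lemma B.1, only $O(1)$ such indices belong to $S$. Hence $|S|=O(1)$, $\|x_t\|=O(1)$, and $\|\bar c\|,\|c_t\|=O(\epsilon)$. The displayed bound then holds for every $i\notin U$.

The part of $x_t$ outside $U$ therefore contracts until its norm is $O(\epsilon)$. By (1), $U$ is not empty, say $U=\{i\}$, and $x_{t,i}\ge0.9$. So the direction of $x_t$ enters the ball about $v_i$, and Lemma 2.1 gives convergence to $\hat v_i$. ∎

## Appendix C. Attracting Cycles

In this section we prove part 2 of Theorem 4.1. We construct a family of periodic orbits, expand the derivative of the return map, and choose parameters that make it nilpotent.

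Here implied constants are absolute unless they carry the subscript $k$. We fix $T$ with $k$ large, and then take $n$ large. In particular, $n(3/4)^n\le1/W$.

### C.1 A Family of Periodic Orbits

Assume $\lambda_k=\lambda_{\max}=1$. Put $M:=W-1$ and $d:=k-2$. Write $x=(a\mathbf 1+z,\,y)$, where $y=x_k$ and $z$ is orthogonal to $\mathbf 1$ within the first $k-1$ coordinates. Then $\|x\|^2=Ma^2+\|z\|^2+y^2$. Let $z_1,\dots,z_d$ be orthonormal coordinates for $z$.

For $c\in\mathbb R$ and $h,p,q\in\mathbb R^d$, define $E$ by
$$\tfrac13E(x,x,x):=c\,a^2y+\frac{2}{3M}y^3+ay\,h^\top z+\sum_{j=1}^d(p_ja+q_jy)z_j^2.$$
With $\tilde a=\sqrt M\,a$, we have $|y^3-3y\tilde a^2|\le(y^2+\tilde a^2)^{3/2}$. Therefore
$$\|E\|\le\frac{2+3|c+2|}{M}+\frac{3(\|h\|+\|p\|_\infty)}{\sqrt M}+3\|q\|_\infty.\tag{4}$$

The map $F$ is the gradient of $\frac13\hat T(x,x,x)$. In the chart $a=1$ of the hemisphere $a>0$, the power map is $\phi(y,z)=(Y/A,\,Z/A)$, where
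$$\begin{aligned}
Y&=(1+2/M)y^2+c+h^\top z+\textstyle\sum_jq_jz_j^2,\\
Z&=2\operatorname{diag}(\mathbf 1+p+yq)\,z+yh+\mathcal R(z),\\
A&=1+\bigl(2cy+y\,h^\top z+\textstyle\sum_j(1+p_j)z_j^2\bigr)/M.
\end{aligned}$$
Here $\mathcal R(z)$ is the projection onto the $z$-space of the coordinatewise square of $z$, so $\|\mathcal R(z)\|\le\|z\|^2$. At all points considered below, $A=1+O(1/M)$.

Define the reference sequence
$$\bar y_0=0,\qquad\bar y_1=-2,\qquad\bar y_t=2\cos(2^{t-n}\pi/2)\quad(2\le t\le n).$$
It has $\bar y_n=0$, and $|\bar y_t|\ge\sqrt2$ for $0<t<n$. It satisfies $\bar y_{t+1}=\bar y_t^2-2$, except for an error $O(4^{-n})$ at $t=1$.

We treat $\zeta:=(y_0,h,p,q)$ as a complex parameter, with
$$|\zeta|:=\max\{|y_0|,\|h\|,\|p\|_\infty,\|q\|_\infty\}.$$

**Lemma C.1.** *There is an absolute $r>0$ such that for $|\zeta|\le r$ there are a number $c$ and an $n$-periodic orbit $(y_t,z_t)$ of $\phi$, with the prescribed $y_0$, satisfying*
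$$|c+2|+\max_t\bigl(|y_t-\bar y_t|+\|z_t\|\bigr)=O(|\zeta|+1/M).$$
*This solution is locally unique, holomorphic in $\zeta$, and real for real $\zeta$.*

*Proof.* Regard the orbit equations as a system in $(c,y_1,\dots,y_{n-1},z_0,\dots,z_{n-1})$, with the maximum norm over $t$. First set $\zeta=0$ and replace $1/M$ by $0$. At the reference point, the residual is $O(4^{-n})$, and the linearized equations with right-hand sides $(f_t,f_t')$ are
$$2\bar y_t\dot y_t+\dot c-\dot y_{t+1}=f_t,\qquad2\dot z_t-\dot z_{t+1}=f_t',$$
with $\dot y_0=\dot y_n=0$ and $\dot z_n=\dot z_0$.

The second equation gives $\max_t\|\dot z_t\|\le\max_t\|f_t'\|$. Solving the first backward from $t=n-1$ to $t=1$ gives
$$|\dot y_t|\le\frac{|\dot c|+\|f\|_\infty}{2\sqrt2-1}.$$
The equation at $t=0$ then gives $|\dot c|\le4\|f\|_\infty$. So the linearization has an inverse bounded by an absolute constant.

On the unit ball about the reference point, the system has bounded second derivatives. Restoring $\zeta$ and $1/M$ changes it by $O(|\zeta|+1/M)$ in $C^1$. Newton's iteration with the fixed inverse above is therefore a contraction on a ball of absolute radius. Its limit has the stated properties. ∎

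### C.2 The Derivative of the Return Map

Write the Jacobian at $(y_t,z_t)$ as
$$J_t=\begin{pmatrix}\ell_t&b_t^\top\\b_t'&S_t\end{pmatrix}.$$
After decreasing $r$, it is within $10^{-3}$ of $\operatorname{diag}(2\bar y_t,2I)$. Set $\alpha_n=0$ and $\alpha_1'=0$. For $1\le t<n$, define
$$\nu_t:=\ell_t+\alpha_{t+1}^\top b_t',\qquad\alpha_t:=\frac{b_t+S_t^\top\alpha_{t+1}}{\nu_t},\qquad\alpha'_{t+1}:=\frac{b_t'+S_t\alpha_t'}{\ell_t+b_t^\top\alpha_t'}.$$
By induction, $\|\alpha_t\|,\|\alpha_t'\|\le1/100$ and $|\nu_t|\ge2.82$.

These definitions say that $(1,\alpha_{t+1}^\top)J_t=\nu_t(1,\alpha_t^\top)$, and that $J_t$ maps the line through $(1,\alpha_t')$ to the line through $(1,\alpha_{t+1}')$. Put
$$\Lambda:=\prod_{t=1}^{n-1}\nu_t,\qquad Q:=(S_{n-1}-b'_{n-1}\alpha_{n-1}^\top)\cdots(S_1-b_1'\alpha_1^\top).$$
Evaluating both sides on $(1,0)$ and on the vectors $(-\alpha_1^\top z,z)$ shows that
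$$J_{n-1}\cdots J_1=\begin{pmatrix}1&0\\\alpha_n'&I\end{pmatrix}\begin{pmatrix}\Lambda&0\\0&Q\end{pmatrix}\begin{pmatrix}1&\alpha_1^\top\\0&I\end{pmatrix}.$$
So the derivative $J_{n-1}\cdots J_0$ of the return map is similar to $\operatorname{diag}(\Lambda,Q)\,G$, where
$$G_{12}=b_0^\top+\alpha_1^\top S_0,\qquad G_{21}=b_0'+S_0\alpha_n',\qquad G_{22}=S_0,$$
$$G_{11}=\ell_0+\alpha_1^\top b_0'+G_{12}\alpha_n'.$$
The matrix $G$, and each factor of $\Lambda$ and of $Q$, is holomorphic in $\zeta$ and bounded by an absolute constant. Cauchy's estimates therefore bound their derivatives uniformly in $n$.

At $h=0$, uniqueness in Lemma C.1 gives $z_t=0$, and $(c,y_t)$ depends only on $y_0$. Each $J_t$ is block diagonal, with
$$S_t=\frac{2}{A_t}\operatorname{diag}(\mu_{t,j}),\qquad\mu_{t,j}:=1+p_j+q_jy_t,\qquad A_t:=1+2cy_t/M.$$
Also $G_{11}=\ell_0=2y_0+O(1/M)$. As a function of $y_0$, this has a real zero $y^*=O(1/M)$, at which its derivative $\ell'$ lies in $[1,3]$. We call the orbit with $h=0$ and $y_0=y^*$ the *base orbit*.

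**Lemma C.2.** *There are bounded holomorphic functions $\sigma,\tau$ of two scalar variables, real for real arguments, with the following properties. Put $\Delta:=\|h\|+|y_0-y^*|$. For $|\zeta|\le r/2$,*
$$(G_{12})_j=\sigma(p_j,q_j)h_j+O(\Delta^2),\qquad(G_{21})_j=\tau(p_j,q_j)h_j+O(\Delta^2),$$
$$G_{11}=\ell'(y_0-y^*)+O(\Delta^2).$$
*For complex scalars $|p|,|q|\le r$,*
$$\sigma(p,q)=2(q-p)+O(|p|^2+|q|^2+1/M).\tag{5}$$
*For real scalars $p,q$ near zero, $\tau(p,q)\ge1/2$.*

*Proof.* Differentiate in $h$ at the base orbit. The equations for $y$ involve $(h,z)$ only through terms of degree two. So $c$, $y_t$, and $G_{11}$ have no linear term in $h$.

Fix $j$, and drop this index from $p_j$, $q_j$, and $\mu_{t,j}$. To first order, $z_{t,j}=\dot z_th_j$, where $\dot z$ is the periodic solution of
$$\dot z_{t+1}=(2\mu_t\dot z_t+y_t)/A_t.$$
Differentiating $\phi$ gives $b_{t,j}=f_th_j$ and $b'_{t,j}=f_t'h_j$ to first order, where both $f_t$ and $f_t'$ equal $1+2q\dot z_t+O(1/M)$. The corresponding coefficients of $\alpha$ and $\alpha'$ satisfy
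$$\dot\alpha_t=\frac{f_t+2\mu_t\dot\alpha_{t+1}/A_t}{\ell_t},\qquad\dot\alpha'_{t+1}=\frac{f'_t+2\mu_t\dot\alpha'_t/A_t}{\ell_t}.$$
This proves the expansions, with
$$\sigma=f_0+2\mu_0\dot\alpha_1/A_0,\qquad\tau=f_0'+2\mu_0\dot\alpha'_n/A_0.$$

The backward recursions for $\dot z$ and $\dot\alpha$, and the forward recursion for $\dot\alpha'$, contract by a factor of at most $3/4$. Also $y_t=2+O(1/M+4^{t-n})$ for $2\le t\le n$. So up to an error $O(1/M)$, we may compute $\sigma$ with $A_t=1$, $\ell_t=2y_t$, and the infinite sequence $y=(0,-2,2,2,\dots)$. In that case
$$\mu_0=1+p,\qquad\mu_1=1+p-2q,\qquad\mu_2=1+p+2q,$$
and the recursion for $\dot\alpha$ gives
$$\sigma=f_0-\frac{\mu_0}{2}\Bigl(f_1+\frac{\mu_1f_2}{2-\mu_2}\Bigr).$$
At $p=q=0$ we have $\dot z_2=-2$ and $\dot z_1=\dot z_0=0$. So to first order in $(p,q)$, we have $f_0=f_1=1$, $f_2=1-4q$, and
$$\sigma=1-(1+p)(1+p-2q)=2(q-p).$$
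This proves (5).

Up to an error $O(|p|+|q|+1/M)$, we may compute $\tau=1+2\dot\alpha_n'$ from the recursion $\dot\alpha'_{t+1}=(1+2\dot\alpha_t')/(2\bar y_t)$. It gives $\dot\alpha_2'=-1/4$ and $\dot\alpha_t'>0$ for $t\ge3$. Hence $\tau\ge1/2$. ∎

### C.3 Proof of Theorem 4.1, Part 2

**Choice of $p$ and $q$.** By (5), Cauchy's estimates, and the implicit function theorem, $\sigma$ vanishes on a real curve $p=p^*(q)$ near zero. This curve has $p^*(0)=O(1/M)$, slope $1+O(1/M)$ at $q=0$, and bounded second derivative. Near it, $\partial_p\sigma\le-1$. Set
$$q_j:=j/n^2,\qquad p_j:=p^*(q_j)-(-1)^{d-j}n^{-3}.$$
Then $\sigma_j:=\sigma(p_j,q_j)$ satisfies
$$(-1)^{d-j}\sigma_j\ge n^{-3}.\tag{6}$$

Along the base orbit, define
$$\Gamma:=\prod_{t=0}^{n-1}\frac{2(1+p^*(0))}{A_t},\qquad g_j:=\prod_{t=0}^{n-1}\frac{\mu_{t,j}}{1+p^*(0)}.$$
There we have $QG_{22}=\Gamma\operatorname{diag}(g_j)$. Since $\sum_ty_t=2n+O(1+n/M)$, it follows that $\log g_j=\gamma j/n+O_k(n^{-2})$, where $\gamma\in[2,4]$ does not depend on $j$. Hence for large $n$,
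$$g_j=1+O_k(1/n),\qquad g_{j+1}-g_j\ge1/n.\tag{7}$$

The base value $\Lambda_0$ of $\Lambda$ is negative, because $\ell_1$ is its only negative factor. Since $\Gamma\le2.1^n$ and $|\Lambda_0|\ge2.82^{n-1}$,
$$\rho:=\Gamma/|\Lambda_0|\le3\,(3/4)^n.$$

**Rescaling.** Put $L:=n^{d+2}$. Take
$$h=\sqrt\rho\,u,\qquad y_0=y^*+\rho s,\qquad(u,s)\in[0,L]^d\times[-L^3,L^3].$$
Write $\approx$ for equality up to $\sqrt\rho\,n^{O_k(1)}$, uniformly on this box. Such errors are exponentially small in $n$.

Each factor of $\Lambda$ and of $Q$ differs from its base value by $O(\Delta)$. Each base factor of $Q$ is a scalar times $I+O_k(n^{-2})$. Therefore $\Lambda/\Lambda_0\approx1$ and $Q/\Gamma\approx\operatorname{diag}(g_j/S_{0,jj})$, where $S_{0,jj}\in[1,3]$ is evaluated on the base orbit.

Let $D:=\operatorname{diag}(\rho^{-1/2},I)$ and
$$H:=\Gamma^{-1}D^{-1}\operatorname{diag}(\Lambda,Q)\,G\,D.$$
By Lemma C.2,
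$$H_{11}=-\ell's+O_k(L^2),\qquad(H_{12})_j\approx-\sigma_ju_j,$$
$$(H_{21})_j\approx\tau_j'u_j,\qquad H_{22}\approx\operatorname{diag}(g_j),$$
where $\tau_j':=g_j\tau(p_j,q_j)/S_{0,jj}\ge1/7$.

**Placing the eigenvalues.** Let $\chi(X):=\det(XI-H)$. Expanding the determinant along the first row and column gives
$$\chi(g_j)\approx K_ju_j^2,\qquad K_j:=\sigma_j\tau_j'\prod_{i\ne j}(g_j-g_i).$$
The product has sign $(-1)^{d-j}$. So (6) and (7) give $K_j\ge n^{-d-2}/7$.

Consider the $d+1$ continuous functions $\chi(g_j)-g_j^{d+1}$, for $j\le d$, and $\operatorname{tr}H$. The $j$-th function is negative on the face $u_j=0$ and positive on the face $u_j=L$. The trace has opposite signs on the faces $s=\pm L^3$. The Poincaré–Miranda theorem (Miranda, 1940) states that continuous functions with such opposite signs on the paired faces of a box have a common zero.

At that zero, $\chi(X)-X^{d+1}$ has degree at most $d-1$ and has $d$ distinct roots. Hence $\chi(X)=X^{d+1}$. The derivative of the return map is nilpotent, so the orbit is attracting.

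**The remaining claims.** The period is exactly $n$, since $|y_0|<1<|y_t|$ for $0<t<n$. For large $n$ we have $|c+2|=O(1/M)$, $\|p\|_\infty=O(1/M)$, and $\|h\|+\|q\|_\infty\le M^{-3/2}$. So (4) gives
$$\|E\|\le2/W+O(W^{-3/2}).$$
Each point of the orbit is the direction of a vector at distance $O(1)$ from $\mathbf 1$. It is therefore within $O(W^{-1/2})$ of $\bar\theta$. ∎

## Appendix D. Analysis of a Random Start

In this section we prove Theorem 5.1. We may assume $\delta\le1/10$. Let $g$ be a standard Gaussian vector for our inner product, so the $g_i\sim\mathcal N(0,1/w_i)$ are independent. Its direction is uniform on the sphere.

### D.1 The Iterate Concentrates

**Lemma D.1.** *There is a deterministic $t_0\le\log_2\log k+O(1)$ such that, with probability at least $1-k^{-2}$, the vector $x=F^{t_0}(g)$ satisfies $\|x\|\le k^{1/3}\|x\|_\infty$.*

*Proof.* The conclusion is scale invariant, so we use the balanced orbit, with $x_0=g/\rho$. By (1), $\|x_t\|\le2\sqrt W$, and $c_t:=B(x_t,x_t)$ has norm $O(k^{1/3-\delta})$.

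Fix a small constant $\eta\in(0,1/10)$. Let $t_1=O(1)$ be the number of iterations of $u\mapsto u^2+\eta/4$ needed to bring $1-\eta$ below $1/4$. Let $t_2$ be least with $(1+\eta/2)^{2^{t_2}}\ge k$, and put $t_0:=t_1+t_2$.

Call $i$ *disturbed* if $|c_{t,i}|>\eta/4$ for some $t<t_0$. At most $k^{2/3-2\delta+o(1)}$ indices are disturbed. If $i$ is undisturbed and $|x_{0,i}|\ge1+\eta$, then induction gives
$$|x_{t,i}|\ge(1+\eta/2)^{2^t}+\eta/2\qquad(t\le t_0).$$
This contradicts $\|x_{t_0}\|\le2\sqrt W$. So every $i$ with $|g_i|\ge(1+\eta)\rho$ is disturbed.

Let $N(h):=\#\{i:|g_i|\ge h\}$. Choose $h\le\sqrt{2\log k}$ with $\mathbb EN(h)=k^{2/3-3\delta/2}$. The hazard rate of a standard Gaussian at $s\ge0$ is at most $s+1$. Hence for small enough $\eta$,
$$\mathbb EN((1-2\eta)h)\le e^{2\eta\kappa h(\kappa h+1)}\,\mathbb EN(h)\le k^{\delta/4}\,\mathbb EN(h).$$
By Chernoff's bound, with probability at least $1-k^{-2}$,
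$$N(h)\ge\tfrac12k^{2/3-3\delta/2},\qquad N((1-2\eta)h)\le k^{2/3-\delta}.$$
The first inequality forces $(1+\eta)\rho>h$. The second then shows that at most $k^{2/3-\delta}$ indices have $|x_{0,i}|>1-\eta$.

Thus all but $O(k^{2/3-\delta})$ indices are undisturbed and start in $[-1+\eta,1-\eta]$. These indices satisfy $|x_{t,i}|\le1/4$ for $t_1\le t\le t_0$. On them, the quantity
$$e_{t,i}:=\bigl(|x_{t,i}|-4^{-2^{t-t_1}}\bigr)_+$$
vanishes at $t_1$ and satisfies $e_{t+1,i}\le e_{t,i}/2+|c_{t,i}|$. So they contribute $O(k^{2/3-2\delta})$ to $\|x_{t_0}\|^2$. Therefore
$$\|x_{t_0}\|^2\le O(k^{2/3-\delta})\|x_{t_0}\|_\infty^2+O(k^{2/3-2\delta}).$$

It remains to show that $\|x_{t_0}\|_\infty>1/2$. Otherwise $x_{t_0}$ lies in the set $\{\|x\|_\infty\le1/2,\ \|x\|\le k^{1/3}\}$. This set is invariant under $F$, and $\|F(x)\|\le\frac34\|x\|$ on it. That contradicts (1). ∎

### D.2 Only Ties Delay Convergence

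**Lemma D.2.** *Let $2\le n\le\log^3k$. There are scale-invariant Borel sets $K_{ij}$, for $i\ne j$, with the following properties.*

1. *If $0<\|x\|\le k^{1/3}\|x\|_\infty$ and $F(x)\notin\bigcup_{i\neq j} K_{ij}$, then the direction of $x$ enters a ball of Lemma 2.1 within $n+O(\log k)$ iterations.*
2. *If $x,x'\in K_{ij}$ differ only in coordinate $i$, then $\|x-x'\|\le20k^{1/3}2^{-n}\|x\|$.*

*Proof.* Put $u_t:=F^t(x)/\|F^t(x)\|_\infty$ and $\eta:=4k^{-\delta}$. As long as $\|u_t\|\le2k^{1/3}$, we have $\|B(u_t,u_t)\|\le\eta$. Hence
$$\|u_{t+1}\|\le\frac{1+\eta}{1-\eta}\|u_t\|,\qquad|u_{t+1,i}-u_{t,i}^2|\le3\eta.$$
If $\|u_0\|\le k^{1/3}$, these bounds hold for at least $2\log^3k$ steps.

Call $i$ a *leader* at time $t$ if $|u_{t,i}|\ge1-10\eta$. For any other index, $1-|u_{t,i}|$ grows by a factor of at least $1.2$ per step until $|u_{t,i}|\le1/2$. That bound then persists. So a non-leader never becomes a leader, and leaders are positive for $t\ge1$.

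Suppose there is only one leader at time $n$. After $O(\log k)$ further steps, all other entries have modulus at most $1/2$. Their joint norm $m$ then evolves as $m'\le0.6m+2\eta$. After another $O(\log k)$ steps it is $O(\eta)$, and the direction lies in a ball of Lemma 2.1.

Let $K_{ij}$ be the set of points whose normalized iterates satisfy
$$\|u_t\|\le2k^{1/3},\qquad u_{t,i},\,u_{t,j}\ge1-10\eta\qquad(0\le t<n).$$
If there are two leaders $i,j$ at time $n$, then $F(x)\in K_{ij}$. This proves the first claim.

For the second claim, normalize both orbits so that coordinate $j$ equals $1$. The update becomes $u\mapsto(u^2+c)/(1+c_j)$, with $c=B(u,u)$. Let $\Delta_t$ be the difference of the two orbits. Their terms $c$ differ by $O(\epsilon k^{1/3})\|\Delta_t\|$, and $\|u^2+c\|=O(k^{1/3})$. Therefore
$$\|\Delta_{t+1}-D_t\Delta_t\|\le C\eta\|\Delta_t\|$$
for an absolute $C$. Here $D_t$ is a diagonal matrix with $\|D_t\|\le2$ and $(D_t)_{ii}=2$.

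Since $\Delta_0$ is supported on coordinate $i$, induction gives
$$\|\Delta_t-2^t\Delta_0\|\le\bigl((2+C\eta)^t-2^t\bigr)\|\Delta_0\|\le2^{t-1}\|\Delta_0\|\qquad(t<n).$$
Thus $2^{n-2}\|\Delta_0\|\le\|\Delta_{n-1}\|\le5k^{1/3}$. Multiplying by $x_j\le\|x\|$ proves the claim. ∎

### D.3 The Law of the Iterate Stays Smooth

For a compactly supported Lipschitz function $\varphi\ge0$, let $V(\varphi):=\max_{\|e\|=1}\int|\partial_e\varphi|$. Suppose a set $K$ meets every line in some direction in length at most $l$. Integrating along these lines gives
$$\int_K\varphi\le l\,V(\varphi).\tag{8}$$

**Lemma D.3.** *For each $t$ there is a Lipschitz function $\varphi_t\ge0$, supported in the ball of radius $(2k)^{2^t}$, with the following properties. The measure $\varphi_t\,dx$ is dominated by the law of $F^t(g)$, its mass is at least $1-(t+1)k^{-2}$, and $V(\varphi_t)\le k^{11\cdot2^t}$.*

*Proof.* Let $\varphi_0$ be the Gaussian density times a $1$-Lipschitz cutoff that equals $1$ up to radius $k-1$ and vanishes beyond radius $k$. Then $V(\varphi_0)\le2$. We construct $\varphi_t$ with $V(\varphi_t)\le V_t$, where $V_0=k$ and $V_{t+1}=k^{10}V_t^2$.

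Let $\varsigma(x)$ be the least singular value of $DF(x)$. This is a $3$-Lipschitz function. Put
$$\tau:=k^{-4}/V_t,\qquad\chi:=\min\{1,(\varsigma/\tau-1)_+\}.$$
Let $\varphi_{t+1}$ be the density of the image of $\chi\varphi_t\,dx$ under $F$. It is Lipschitz, because $F$ is a local diffeomorphism near the compact support of $\chi\varphi_t$. The bound on the support follows from $\|F(x)\|\le2\|x\|^2$.

The operator $DF(x)$ is self-adjoint and linear in $x$, and $DF(\mathbf 1/\sqrt W)\succeq W^{-1/2}I$. So along a line in direction $\mathbf 1$, each of its eigenvalues increases at rate at least $W^{-1/2}$. The set $\{\varsigma\le2\tau\}$ therefore meets such a line in length at most $4k\sqrt W\tau$. By (8), the cutoff removes mass at most $k^{-2}$.

For a unit vector $e$, put $X(x):=DF(x)^{-1}e$. On the support of $\chi$ we have $\|X\|\le1/\tau$ and $\|DX\|\le3/\tau^2$. For every smooth test function $f$,
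$$\int\varphi_{t+1}\,\partial_ef=\int\chi\varphi_t\,\langle X,\nabla(f\circ F)\rangle=-\int(f\circ F)\operatorname{div}(\chi\varphi_tX).$$
Hence
$$V(\varphi_{t+1})\le kV_t/\tau+6k/\tau^2\le k^{10}V_t^2.$$
Finally, $k^{10}V_t=k^{11\cdot2^t}$. ∎

### D.4 Proof of Theorem 5.1

Take $t=t_0+1$, so $2^t=O(\log k)$. Lemma D.3, inequality (8), and the second claim of Lemma D.2 give
$$\Pr\Bigl[F^t(g)\in\bigcup_{i\ne j}K_{ij}\Bigr]\le(t+1)k^{-2}+k^2\cdot k^{11\cdot2^t}\cdot20k^{1/3}2^{-n}(2k)^{2^t}.$$
For $n=\lceil C'\log^2k\rceil$ with $C'$ large enough, this is at most $1/(2k)$.

Outside this event and the exceptional event of Lemma D.1, the first claim of Lemma D.2 applies to $F^{t_0}(g)$. The iterate then enters a ball of Lemma 2.1 within $O(\log^2k)$ steps. From there its distance to $\hat v_i$ at least halves at each step, and $\|\hat v_i-v_i\|\le4\epsilon/\lambda_i$. ∎

## References

A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. *Journal of Machine Learning Research*, 15:2773–2832, 2014.

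A. Anandkumar, R. Ge, and M. Janzamin. Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates. arXiv:1402.5180, 2014.

A. Artigue. Low dimensional bifurcations of snap-back repellors. arXiv:1309.3780, 2013.

A. Auddy and M. Yuan. Perturbation bounds for (nearly) orthogonally decomposable tensors. arXiv:2007.09024, 2020.

A. Auddy and M. Yuan. On spectral learning for odeco tensors: perturbation, initialization, and algorithms. arXiv:2509.25126, 2025.

S. Banach. Über homogene Polynome in $(L^2)$. *Studia Mathematica*, 7, 1938.

M. Belkin, L. Rademacher, and J. Voss. Eigenvectors of orthogonally decomposable functions. *SIAM Journal on Computing*, 47, 2018.

C. Bonatti, L. J. Díaz, and E. R. Pujals. A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources. *Annals of Mathematics*, 158, 2003.

L. De Lathauwer, B. De Moor, and J. Vandewalle. On the best rank-1 and rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors. *SIAM Journal on Matrix Analysis and Applications*, 21, 2000.

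J. H. Hubbard and P. Papadopol. Superattractive fixed points in $\mathbb C^n$. *Indiana University Mathematics Journal*, 43, 1994.

E. Kofidis and P. A. Regalia. On the best rank-1 approximation of higher-order supersymmetric tensors. *SIAM Journal on Matrix Analysis and Applications*, 23, 2002.

T. G. Kolda and J. R. Mayo. Shifted power method for computing tensor eigenpairs. *SIAM Journal on Matrix Analysis and Applications*, 32, 2011.

T. Ma, J. Shi, and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. In *FOCS*, 2016.

C. Miranda. Un'osservazione su un teorema di Brouwer. *Bollettino dell'Unione Matematica Italiana*, 3, 1940.

C. Mu, D. Hsu, and D. Goldfarb. Successive rank-one approximations for nearly orthogonally decomposable symmetric tensors. *SIAM Journal on Matrix Analysis and Applications*, 36, 2015.

T. Muller, E. Robeva, and K. Usevich. Robust eigenvectors of symmetric tensors. *SIAM Journal on Matrix Analysis and Applications*, 43, 2022.

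S. E. Newhouse. Diffeomorphisms with infinitely many sinks. *Topology*, 13, 1974.

J. Palis and M. Viana. High dimension diffeomorphisms displaying infinitely many periodic attractors. *Annals of Mathematics*, 140, 1994.

V. Sharan and G. Valiant. Orthogonalized ALS: a theoretically principled tensor decomposition algorithm for practical use. In *ICML*, 2017.

Y. Wang and A. Anandkumar. Online and differentially-private tensor decomposition. In *NIPS*, 2016.

F. Wegner. Bounds on the density of states in disordered systems. *Zeitschrift für Physik B*, 44, 1981.

W. M. Wonham. On pole assignment in multi-input controllable linear systems. *IEEE Transactions on Automatic Control*, 12, 1967.

Y. Wu and K. Zhou. Lower bounds for the convergence of tensor power iteration on random overcomplete models. In *COLT*, 2023.
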